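# Exact oracle inequalities for density estimation from biased and censored data

Claude

*Autonomous unpublished manuscript*

**Summary.** A density is estimated from a sample subject to a known selection bias and to right censoring with unknown distribution. Given any nested collection of projection estimators, we construct an average of them whose risk exceeds the smallest risk in the collection by at most $C/n$. The leading constant is one, the order $1/n$ is optimal, and no constant has to be calibrated. There is no condition on the bases or on the number and dimensions of the models, and the bias function may vanish. At the price of a factor $\ln^4 n$ in the remainder, the censoring survival function may vanish too, and the density may be estimated on the whole half-line. Under the usual boundedness conditions, the same estimator comes within $C/n$ of the model that is best for the observed sample.

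**AMS Classification:** 62G07; 62N01.

**Keywords.** Adaptive estimation. Aggregation. Biased data. Right-censoring. Median of means. Oracle inequality.

## 1. Introduction

Let $f$ be the density of a lifetime $X$, to be estimated on an interval $A\subset[0,\infty)$. Because of selection bias, the sampled lifetimes $X_{w,1},\dots,X_{w,n}$ are i.i.d. with density
$$f_w=\frac{wf}{\mu},\qquad \mu=\int wf\in(0,\infty),\tag{1}$$
where $w\ge0$ is known. They are censored by an independent i.i.d. sample $C_1,\dots,C_n$ with unknown survival function $\bar G(x)=\mathbb P(C_1>x)$. The data are $Y_i=X_{w,i}\wedge C_i$ and $\delta_i=\mathbf 1\{X_{w,i}\le C_i\}$.

Brunel, Comte and Guilloux (2009), hereafter BCG, defined projection estimators $\breve f_m$ of $f$ on nested spaces $S_m$ and selected one of them by penalization. Their main result (Theorem 4.1) is
$$\mathbb E\|\breve f_{\breve m}-f\|^2\le C\inf_m\big(\|f-f_m\|^2+\mathrm{pen}(m)\big)+\frac{C'}n,\tag{2}$$
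where $f_m$ is the projection of $f$ on $S_m$ and $\mathrm{pen}(m)$ is a multiple of an upper bound for the variance. It requires that $A=[0,1]$, that $f$ and $w$ be bounded on $A$, and that $w$, $\bar G$ and the survival function of $X_w$ be bounded away from zero there. The models are trigonometric spaces of dimension $O(\sqrt n)$, or dyadic piecewise polynomial or wavelet spaces of dimension $O(n^{2/3})$.

Adaptive rates for other procedures and sampling schemes are given by Brunel *et al.* (2008), Chesneau (2010) and Comte and Rebafka (2016). Efromovich (2001, 2004) obtained the asymptotic minimax constants over Sobolev classes for censored data and for biased data. For direct data, Efromovich (2008), Lerasle (2012) and Arlot and Lerasle (2016) proved oracle inequalities whose leading constant tends to one. The inequalities of Rigollet and Tsybakov (2007) and Bellec (2017) have constant exactly one, but the candidates must be fixed or computed on a separate sample.

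The result closest to ours concerns Gaussian regression with known variance. There, selection among ordered smoothers by Mallows' criterion has an excess risk bounded in terms of the square root of the oracle risk (Kneip, 1994). Bellec and Yang (2020), building on Bellec (2018), showed that the $Q$-aggregation of Dai *et al.* (2012) reduces the excess to the cost of estimating one parameter. Their proof rests on Gaussian concentration.

In the present problem the noise has unknown covariance and may have only two moments, and the Kaplan–Meier weights make its terms dependent. We nevertheless construct an estimator $\tilde f$ such that
$$\mathbb E\|\tilde f-f\|^2\le\min_m\mathbb E\|\breve f_m-f\|^2+\frac{CL_n^4}{n},\qquad L_n=1+\min\{\ln(1/c_G),\ln n\},\tag{3}$$
where $c_G=\inf_A\bar G\ge0$. This holds for every finite nested collection, provided that $f/(w\bar G)$ is integrable, and bounded on $A$. In the setting of BCG, $L_n$ is bounded, and we show in addition that the minimum can be moved inside the expectation. We know of no earlier inequality of the form (3) for arbitrary nested models, even for direct data.

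Section 2 gives the assumptions. The estimator, its risk bounds and a lower bound for the remainder are in Section 3. All proofs are gathered in Section 4.

## 2. Framework

### 2.1. Projection spaces

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A)$. Inside them, $f$ stands for its restriction to $A$. The only condition on the models is the following.

$(\mathcal H_S)$ $(S_m)_{m\in\mathcal M_n}$ is a finite increasing sequence of finite-dimensional subspaces of $\mathbb L^2(A)$.

Let $D_m=\dim S_m$, let $P_m$ be the orthogonal projection on $S_m$, and put $f_m=P_mf$. The largest model is denoted by $\mathcal S_n$. We fix an orthonormal basis $(\varphi_\lambda)$ of $\mathcal S_n$ such that each $S_m$ is spanned by a subfamily $(\varphi_\lambda)_{\lambda\in\Lambda_m}$. Elements of $\mathcal S_n$ are extended by zero outside $A$.

### 2.2. Class of density functions

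Put $\sigma^2=\mu f/(w\bar G)$, with $0/0=0$ and $a/0=\infty$ for $a>0$. We assume:

$(\mathcal H_\sigma)$ $\quad B=\sup_A\sigma^2<\infty\quad$ and $\quad J=\int_0^\infty\sigma^2<\infty$.

Since $f^2=\sigma^2f_w\bar G$, we have $\|f\|^2\le B$. The number $p_0=\int f\bar G$ is positive.

The hypotheses of BCG imply $B<\infty$. Finiteness of $J$ requires $w\bar G>0$ almost everywhere on $\{f>0\}$, which is implicit in BCG because their estimator of $\mu$ is inconsistent otherwise. Their penalty is then $\kappa\Phi_0^2JD_m/n$, where $\kappa$ is numerical and $\sum_{\lambda\in\Lambda_m}\varphi_\lambda^2\le\Phi_0^2D_m$. So (2) is also void unless $J<\infty$.

For an example outside their setting, take the length bias $w(x)=x$, a Gamma density of shape at least 2 and rate $\beta$, and exponential censoring of rate less than $\beta$. Then $(\mathcal H_\sigma)$ holds for every $A$, including $A=[0,\infty)$, where Laguerre spaces can be used.

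## 3. Biased and censored data

### 3.1. Projection estimators and preliminary results

Like BCG, we use the modified Kaplan–Meier estimator of Lo *et al.* (1989),
$$\hat{\bar G}_n(x)=\prod_{Y_{(i)}\le x}\Big(\frac{n-i+1}{n-i+2}\Big)^{1-\delta_{(i)}}.$$
Let $\omega_i$ be proportional to $\delta_i/(w\hat{\bar G}_n)(Y_i)$, with $\sum_i\omega_i=1$. If all observations are censored, put $\omega_i=0$. The estimators of BCG are
$$\breve f_m=\sum_{i=1}^n\omega_i\sum_{\lambda\in\Lambda_m}\varphi_\lambda(Y_i)\varphi_\lambda.\tag{4}$$

We need two properties of $\hat{\bar G}_n$ that hold up to the end of the support. Put
$$T_i=-\ln\bar G(X_{w,i}),\qquad t_n=\inf\{t\ge0:e^{-t}\mathbb P(T_1>t)\le1/n\},\qquad \bar G_*=\max(\bar G,e^{-t_n}).$$
Note that $t_n\le\ln n$. Let $\rho_i=\bar G_*(Y_i)/\hat{\bar G}_n(Y_i)$ if $\delta_i=1$ and $Y_i\in A$, and $\rho_i=1$ otherwise.

**Lemma 3.1.** *Assume $(\mathcal H_\sigma)$ and set*
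$$\Delta=2+\sum_{i=1}^n(\rho_i-1)^2,\qquad \Gamma=\max\Big(1,\ \frac{\Delta}{L_n},\ \max_i\frac1{\rho_i}\Big).$$
*For every $p\ge1$, $\mathbb E\Gamma^p$ is bounded by a constant depending only on $p$.*

**Lemma 3.2.** *Assume $(\mathcal H_\sigma)$. There is a numerical constant $C$ such that, whenever $\int g^2\sigma^2<\infty$,*
$$\mathbb E\Big(\frac\mu n\sum_{i=1}^n\frac{\delta_ig(Y_i)}{(w\hat{\bar G}_n)(Y_i)}-\int gf\Big)^2\le\frac Cn\int g^2\sigma^2 .$$

The integrability condition in Lemma 3.2 is that of the central limit theorem of Akritas (2000).

### 3.2. Automatic combination of the models

Divide $\{1,\dots,n\}$, $n\ge6$, into six fixed blocks $I_1,\dots,I_6$ whose sizes differ by at most one. Let $\breve f_m^{\,b}$ be the part of the sum (4) with $i\in I_b$, so that $\breve f_m=\sum_b\breve f^{\,b}_m$. We estimate $\|\breve f_m-f\|^2-\|\breve f_k-f\|^2$ by
$$\gamma_n(m,k)=\|\breve f_m\|^2-\|\breve f_k\|^2-2\sum_{b=1}^6\operatorname*{med}_{c\ne b}\Big\{\frac n{|I_c|}\sum_{j\in I_c}\omega_j\,(\breve f^{\,b}_m-\breve f^{\,b}_k)(Y_j)\Big\}.$$
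Each median is taken over five numbers, and $\gamma_n(m,k)=-\gamma_n(k,m)$. The blocks serve only to compare the estimators, which are all computed from the full sample.

For a probability vector $\pi$ on $\mathcal M_n$, put $\breve f_\pi=\sum_m\pi_m\breve f_m$ and
$$F(\pi,k)=\sum_m\pi_m\Big[\gamma_n(m,k)+\frac12\|\breve f_m-\breve f_k\|^2-\|\breve f_m-\breve f_\pi\|^2\Big].$$
Since $\sum_m\pi_m\|\breve f_m-\breve f_\pi\|^2=\sum_m\pi_m\|\breve f_m\|^2-\|\breve f_\pi\|^2$, the function $F(\cdot,k)$ is convex. Let $\tilde\pi$ minimize $\max_kF(\pi,k)$, taking the minimizer of least Euclidean norm if there are several.

The estimator $\tilde f$ is the projection of $\breve f_{\tilde\pi}$ on the ball $\{\|t\|\le\sqrt n\}$. This last step is only used to control an event of exponentially small probability.

If $\gamma_n(m,k)$ were a difference of two values of one contrast, $\tilde\pi$ would be a vector of $Q$-aggregation weights. Comparing estimators through medians over blocks is an idea we take from Lerasle and Oliveira (2011), and the min-max formulation is close to that of Lecué and Lerasle (2020). Mendelson (2019) combines such comparisons with averaging for a fixed class of regression functions.

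### 3.3. Risk bounds for the adaptive estimator

**Theorem 3.1.** *Assume $(\mathcal H_S)$, $(\mathcal H_\sigma)$ and $n\ge\max(6,B)$. There is a numerical constant $C$ such that, for every $k\in\mathcal M_n$,*
$$\mathbb E\Big(\|\tilde f-f\|^2-\|\breve f_k-f\|^2\Big)_+\le\frac{CB(L_n^4+J)}{p_0^2\,n}+4n\exp\Big(-\frac{np_0^2}{8J}\Big).$$

For $n<B$ the loss of $\tilde f$ is at most $4B\le4B^2/n$. Hence (3) holds for all $n\ge6$, with a constant depending only on $B$, $J$ and $p_0$.

**Corollary 3.1.** *Under $(\mathcal H_S)$ and $(\mathcal H_\sigma)$, with $C$ depending only on $B,J,p_0$,*
$$\mathbb E\|\tilde f-f\|^2\le\min_m\Big(\|f-f_m\|^2+\frac{CD_m}n\Big)+\frac{CL_n^4}n.$$
*In particular, if $\|f-f_m\|=O(D_m^{-\alpha})$ for some $\alpha>0$ and some $D_m$ is of order $n^{1/(2\alpha+1)}$, the risk is $O(n^{-2\alpha/(2\alpha+1)})$.*

*Remark 3.1.* The restrictions $\alpha\ge1/4$ and $\alpha\ge1/2$ of BCG, which come from their bounds on the dimension, disappear. We do not know whether the factor $\ln^4n$ can be removed from (3) when $c_G=0$. As in BCG, the benchmark consists of projection estimators, and no comparison with general shrinkage oracles is claimed.

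### 3.4. The case of bounded weights

The assumptions of the next theorem cover those of BCG, and allow their collections up to dimension $n$.

**Theorem 3.2.** *Assume $(\mathcal H_S)$ and $(\mathcal H_\sigma)$. Suppose also that $c_G>0$, and that $w\ge w_1>0$ and $\sum_\lambda\varphi_\lambda^2\le\Phi_0^2n$ on $A$. Then*
$$\mathbb E\Big(\|\tilde f-f\|^2-\min_m\|\breve f_m-f\|^2\Big)_+\le\frac Cn,\tag{5}$$
*and, for every $\kappa>1$,*
$$\mathbb E\|\tilde f-f\|^2\le\min_m\Big(\|f-f_m\|^2+\frac\kappa n\sum_{\lambda\in\Lambda_m}\int\varphi_\lambda^2\sigma^2\Big)+\frac{C_\kappa}n.\tag{6}$$
*The constants depend only on $B,J,p_0,\Phi_0,\mu/w_1,c_G$, and on $\kappa$ for the second.*

Inequality (6) gives the bound (2) for $\tilde f$, with $C=1$ and any penalty constant $\kappa>1$. By (5), $\tilde f$ is as good, up to $C/n$, as $\breve f_{\hat m}$ for every selection rule $\hat m$, even one that knows $f$. The order of the remainder cannot be improved.

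**Proposition 3.1.** *Let $A=[0,1]$, $c_G>0$ and $0<w_1\le w\le w_2$ on $A$. Suppose that the collection contains the regular histograms with one and with two bins. There is $c>0$ such that, for $n$ large enough and every estimator $f^*$,*
$$\sup_f\Big(\mathbb E\|f^*-f\|^2-\min_m\mathbb E\|\breve f_m-f\|^2\Big)\ge\frac cn,$$
*where the supremum is over densities supported on $A$ with $1/2\le f\le3/2$ there.*

## 4. Proofs

For a real random variable $Z$, write $|Z|_p=(\mathbb E|Z|^p)^{1/p}$. In Sections 4.1–4.3, $C$ is a numerical constant that may change from line to line. For independent centered vectors in a Euclidean space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2+\sum_i\mathbb E\|\zeta_i\|^4.\tag{7}$$

### 4.1. Proof of Lemma 3.1

We use the martingale approach to the product-limit estimator (Gill, 1983), after a change of time that accommodates any $G$.

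Let $E_1,\dots,E_n$ be i.i.d. standard exponential variables, independent of the $X_{w,i}$. Realize $C_i$ as $\inf\{x\ge0:-\ln\bar G(x)\ge E_i\}$. Then $C_j\le X_{w,i}$ if and only if $E_j\le T_i$. Since $X_w$ has a density, almost surely $\delta_i=\mathbf 1\{T_i<E_i\}$, and ties occur only among censored observations. We order these by their $E_i$, which does not change $\hat{\bar G}_n$. Put
$$U_i=T_i\wedge E_i,\quad R_i(t)=\mathbf 1\{U_i\ge t\},\quad R=\sum_iR_i,\quad K(t)=\prod_{j:\,\delta_j=0,\ E_j\le t}\Big(1+\frac1{R(E_j)}\Big).$$
If the censored observation $j$ has rank $i$, then $R(E_j)=n-i+1$. Hence $1/\hat{\bar G}_n(Y_i)=K(T_i)$ whenever $\delta_i=1$.

We work in the filtration generated by all the $X_{w,i}$, known at time 0, and by the processes $N_i(t)=\mathbf 1\{E_i\le t\wedge T_i\}$. The intensity of $N_i$ is $R_i$. Let
$$M(t)=K(t)\exp\big(-(t\wedge\max_iU_i)\big),\qquad H(t)=\int_0^t\frac{\mathbf 1\{R(s)>0\}}{R(s)}\,ds.$$
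While $R>0$, the process $M$ decays exponentially at rate one and is multiplied by $1+1/R$ at rate $R$. It is therefore a martingale, bounded by $n+1$. For real $p$, Taylor's formula gives $c_p\ge0$ such that $r((1+1/r)^p-1)-p\le c_p/r$ for all $r\ge1$. Thus $M^pe^{-c_pH}$ is a nonnegative supermartingale starting from 1.

*Moments of $M$ and $1/M$.* For an integer $1\le j\le t_n$, the variable $R(t_n-j)$ is binomial, with mean at least $e^j$ by the definition of $t_n$. Chernoff's bound gives
$$\mathbb P\big(R(t_n-j)<e^j/2\big)\le\exp(-e^j/8).$$
Let $j_*$ be the largest $j$ for which this event occurs, or 0 if there is none. As $R$ is nonincreasing,
$$H(t_n)\le j_*+1+\sum_{j\ge1}2e^{-j}\le j_*+3.$$
So each exponential moment of $H(t_n)$ is bounded by a constant depending only on its order.

The supremum $W_p$ of $M^pe^{-c_pH}$ satisfies $\mathbb P(W_p>x)\le1/x$, hence $\mathbb EW_p^{1/2}\le2$. By Cauchy–Schwarz,
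$$\mathbb E\sup_{t\le t_n}M(t)^{p/4}\le\big(2\,\mathbb Ee^{c_pH(t_n)/2}\big)^{1/2}.$$
Therefore $M_*=\sup_{t\le t_n}\max(M(t),1/M(t))$ has universally bounded moments of every order. The same is true of $R_*=\#\{i:U_i>t_n\}$, which is binomial with mean at most 1.

*Bounds on the $\rho_i$.* After $t_n$, the process $K$ grows at most by the factor $\prod_{r\le R_*}(1+1/r)=R_*+1$. Thus
$$K(t)\le M_*(R_*+1)e^{t\wedge t_n}\qquad(t\ge0).\tag{8}$$
If $\delta_i=1$ and $Y_i\in A$, then $\rho_i=K(T_i)e^{-(T_i\wedge t_n)}\ge M(T_i\wedge t_n)\ge1/M_*$. At most $R_*$ of these indices have $T_i>t_n$. By (8), they contribute at most $M_*^2(R_*+1)^3$ to $\Delta$.

For the other such indices, $\rho_i=M(U_i\wedge t_*)$, where $t_*=t_n\wedge\ln(1/c_G)\le L_n-1$. Consider the $\mathbb R^n$-valued martingale with coordinates $M(t\wedge U_i\wedge t_*)-1$. At a jump time $s\le t_*$, exactly $R(s)$ coordinates jump, each by $M(s-)/R(s)$. Since $1/r\le2\ln(1+1/r)$, its total quadratic variation is
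$$\sum_{\text{jumps }s\le t_*}\frac{M(s-)^2}{R(s)}\le2M_*^2\ln K(t_*)\le2M_*^3L_n.$$
The Burkholder–Davis–Gundy inequality states that $\mathbb E\|Z_\infty\|^{2p}\le C_p\mathbb E[Z]_\infty^p$ for a Hilbert-valued martingale starting from 0, with $C_p$ depending only on $p$ (Marinelli and Röckner, 2016). Applying it bounds every moment of $\Delta/L_n$. □

### 4.2. Proof of Lemma 3.2

By splitting $g$ into its positive and negative parts, we may assume $g\ge0$. Put $\psi_i=\mu(g/w)(X_{w,i})$, so that $\mathbb E\psi_1=\int gf$ and $\mathbb E\psi_1^2e^{T_1}=\int g^2\sigma^2$. Following Efron's (1967) redistribution of mass to the right, define
$$Z(t)=\sum_i\psi_i(1-N_i(t))K(t\wedge T_i).$$
The statistic in the lemma is $Z(\infty)/n$. The variable $Z(0)/n$ has mean $\int gf$ and variance at most $n^{-1}\int g^2\sigma^2$. It remains to bound $Z(\infty)-Z(0)$. Given the $X_{w,i}$, all processes below are bounded and are constant after $\max_iT_i$.

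Let $\bar\psi=\sum_iR_i\psi_i/R$, with $\bar\psi=0$ when $R=0$. When $N_j$ jumps at $t$, the jump of $Z$ is $K(t-)\{\bar\psi-(1+1/R)\psi_j\}$. Over the indices $j$ at risk, the terms in braces have sum $-\bar\psi$, and their squares have sum at most $4\sum_jR_j\psi_j^2$. Put
$$a(t)=\int_0^tK\bar\psi\,ds,\qquad \Theta=\mathbb E\int_0^\infty K^2\sum_jR_j\psi_j^2\,dt.$$
Then $Z-Z(0)+a$ is a martingale whose terminal value has second moment at most $4\Theta$.

The terms of $Z$ are nonnegative, and those with $U_i\le t$ no longer change after $t$. Hence
$$\mathbb E(a(\infty)-a(t)\mid\mathcal F_t)=Z(t)-\mathbb E(Z(\infty)\mid\mathcal F_t)\le(KR\bar\psi)(t).$$
It follows that
$$\mathbb Ea(\infty)^2=2\,\mathbb E\int_0^\infty K\bar\psi\,(a(\infty)-a(t))\,dt\le2\,\mathbb E\int_0^\infty K^2R\bar\psi^2\,dt\le2\Theta .$$

Finally, let $K^{(j)}$ be the process $K$ computed without observation $j$. It is independent of $(X_{w,j},E_j)$, and $K(t)\le K^{(j)}(t)$ on $\{U_j>t\}$. By (8) for a sample of size $n-1$, $\mathbb EK^{(j)}(t)^2\le Ce^{2t}$. Therefore
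$$\Theta\le Cn\int_0^\infty e^{t}\,\mathbb E\big(\psi_1^2\mathbf 1\{T_1>t\}\big)\,dt\le Cn\int g^2\sigma^2.\qquad\square$$

### 4.3. Proof of Theorem 3.1

**Notation.** Let $\theta$ be the projection of $f$ on $\mathcal S_n$. Put $\Phi(x)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda$, so that $\langle t,\Phi(x)\rangle=t(x)$ for $t\in\mathcal S_n$. Define
$$\nu=\frac\mu n\sum_i\frac{\delta_i}{(w\hat{\bar G}_n)(Y_i)},\qquad z_i=\frac{\mu\,\delta_i\,\Phi(Y_i)}{n\,(w\bar G_*)(Y_i)},$$
and, for $I\subset\{1,\dots,n\}$,
$$y_I=\sum_{i\in I}\rho_iz_i,\qquad\xi_I=\sum_{i\in I}(z_i-\theta/n),\qquad\tilde\xi_I=\sum_{i\in I}(\rho_iz_i-\theta/n).$$
The index $I$ is omitted when it is the whole set. If $\nu>0$, then $\breve f_m=P_my/\nu$ and $\breve f_m^{\,b}=P_my_{I_b}/\nu$. Lemma 3.2 gives
$$\mathbb E(\nu-1)^2\le CJ/n.\tag{9}$$

The $z_i$ are i.i.d., and $\mathbb E\langle t,z_1\rangle^2\le B\|t\|^2/n^2$. Moreover $n\mathbb Ez_1$ is the projection of $f\bar G/\bar G_*$. Using $f^2=\sigma^2f_w\bar G$, we get
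$$\|n\mathbb Ez_1-\theta\|^2\le\int_Af^2\,\mathbf 1\{\bar G<e^{-t_n}\}\le B\,\mathbb P(U_1>t_n)\le B/n.\tag{10}$$

Consider the finite families of vectors
$$\mathcal B_I=(\xi_I,(z_i)_{i\in I}),\qquad\mathcal A_I=(\theta,\xi_I,(z_i)_{i\in I}).$$
Families attached to disjoint sets are independent. By the preceding bounds, with $\tau=3B/n$, each $\mathcal B=\mathcal B_I$ satisfies
$$\mathbb E\sum_{v\in\mathcal B}\langle t,v\rangle^2\le\tau\|t\|^2\qquad(t\in\mathcal S_n).\tag{11}$$

For an orthogonal projection $Q$ of $\mathcal S_n$ and two families $\mathcal A,\mathcal B$, write
$$\|Q\mathcal A\|^2=\sum_{v\in\mathcal A}\|Qv\|^2,\qquad[\mathcal A,\mathcal B]_Q=\Big(\sum_{v\in\mathcal A}\sum_{v'\in\mathcal B}\langle Qv,v'\rangle^2\Big)^{1/2}.$$
The vectors $\xi_I$ and $\tilde\xi_I$ are linear combinations of $\mathcal B_I$, and $y_I$ is a linear combination of $\mathcal A_I$. In each case the squared coefficients sum to at most $\Delta$. For any such combinations $v$ of $\mathcal A$ and $v'$ of $\mathcal B$, Cauchy–Schwarz gives
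$$|\langle Qv,v'\rangle|\le\Delta\,[\mathcal A,\mathcal B]_Q\le L_n\Gamma\,[\mathcal A,\mathcal B]_Q.\tag{12}$$
This confines the dependence created by $\hat{\bar G}_n$ to the factor $\Gamma$.

A *chain* is a deterministic finite increasing sequence of orthogonal projections of $\mathcal S_n$.

**Lemma 4.1.** *Fix a chain, $u>0$ and $0<\eta\le1$. Let $\mathcal A,\mathcal B$ be independent families, with $\mathcal B$ satisfying (11). There is a function $\Psi\ge0$ of $(\mathcal A,\mathcal B)$ with $\mathbb E(\Psi^2\mid\mathcal A)\le2\tau/(\eta^2u)$ such that, for all $Q$ in the chain,*
$$[\mathcal A,\mathcal B]_Q\le(\eta+\Psi)\big(u+\|Q\mathcal A\|^2+\|Q\mathcal B\|^2\big).$$

*Proof.* Put $a(Q)=u+\|Q\mathcal A\|^2$. Group the projections according to the integer $l\ge0$ for which $(1+\eta^2)^l\le a(Q)/u<(1+\eta^2)^{l+1}$. Let $Q_l$ be the smallest member of a nonempty group. It depends only on $\mathcal A$. Set
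$$\Psi^2=\sum_l[\mathcal A,\mathcal B]_{Q_l}^2/a(Q_l)^2.$$
By (11), $\mathbb E(\Psi^2\mid\mathcal A)\le\tau\sum_l1/a(Q_l)\le2\tau/(\eta^2u)$.

If $Q$ is in group $l$, then $Q-Q_l$ is a projection, and $\|(Q-Q_l)\mathcal A\|^2=a(Q)-a(Q_l)\le\eta^2a(Q)$. Hence
$$[\mathcal A,\mathcal B]_Q\le[\mathcal A,\mathcal B]_{Q_l}+[\mathcal A,\mathcal B]_{Q-Q_l}\le\Psi a(Q)+\eta\,a(Q)^{1/2}\|Q\mathcal B\|.\qquad\square$$

The main error in the comparisons $\gamma_n$ is
$$e(Q)=\Big|\sum_{b}\operatorname*{med}_{c\neq b}\Big\{\frac n{|I_c|}\langle Qy_{I_b},y_{I_c}\rangle\Big\}-\langle Qy,\theta\rangle\Big|=\Big|\sum_b\operatorname*{med}_{c\ne b}\Big\{\frac n{|I_c|}\langle Qy_{I_b},\tilde\xi_{I_c}\rangle\Big\}\Big|.$$

**Lemma 4.2.** *For every chain, $\ \mathbb E\max_Q\big(e(Q)-\|Qy\|^2/16\big)_+\le C\tau L_n^4$.*

*Proof.* We measure the size of $Q$ by the random quantity
$$s(Q)=\|Q\theta\|^2+\sum_i\|Qz_i\|^2+\sum_b\|Q\xi_{I_b}\|^2.$$
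Fix $x\ge1$ and put $u=x\tau L_n^4$.

*Step 1: $e(Q)$ is small compared with $u$ when $s(Q)\le u$.* For $c\ne b$, apply Lemma 4.1 to $(\mathcal A_{I_b},\mathcal B_{I_c})$ with $\eta=x^{-1/4}/L_n$, and call the resulting variable $\Psi_{bc}$. Given block $b$, the five variables $\Psi_{bc}$ are independent, with second moments at most $2\tau/(\eta^2u)=2\eta^2$. Three of them are at least as large as their median. So the sixth power of the median is at most the sum, over the ten triples, of the products of squares. Therefore
$$\mathbb E\big(\operatorname*{med}_{c\ne b}\Psi_{bc}\big)^6\le10(2\eta^2)^3.$$

We have $n/|I_c|\le12$ and $\|Q\mathcal A_{I_b}\|^2+\|Q\mathcal B_{I_c}\|^2\le s(Q)$. The absolute value of a median is at most the median of the absolute values. With $\Xi=24L_n\sum_b(\eta+\operatorname{med}_{c\ne b}\Psi_{bc})$, inequality (12) thus gives
$$e(Q)\le\Gamma\,\Xi\,u\quad\text{whenever }s(Q)\le u,\qquad|\Xi|_6\le Cx^{-1/4}.\tag{13}$$

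*Step 2: $\|Qy\|^2$ is rarely much smaller than $s(Q)$.* Let $\eta\in(0,1]$ now be arbitrary. Let $I$ be a block or the whole index set. Let $(\zeta_i)$ be either $(z_i-\theta/n)$ or $(\rho_iz_i-\theta/n)$.

We use the classical random partition argument (see Vershynin, 2018, Section 6.1). If $\mathbb E'$ denotes the average over all subsets $I'$ of $I$, then
$$\sum_{i\ne j\in I}\langle Q\zeta_i,\zeta_j\rangle=4\,\mathbb E'\Big\langle Q\sum_{i\in I'}\zeta_i,\sum_{j\in I\setminus I'}\zeta_j\Big\rangle .$$
Under $\mathbb E'$, we can write $2\xi_{I'}=\xi_I+\sum_{i\in I}\epsilon_i(z_i-\theta/n)$ with independent random signs $\epsilon_i$. So (7) gives $\mathbb E'\|Q\mathcal B_{I'}\|^4\le Cs(Q)^2$, and likewise for $I\setminus I'$.

Apply Lemma 4.1 to each pair $(\mathcal B_{I'},\mathcal B_{I\setminus I'})$, obtaining $\Psi_{I'}$. By (12) and Cauchy–Schwarz under $\mathbb E'$,
$$\Big|\sum_{i\ne j\in I}\langle Q\zeta_i,\zeta_j\rangle\Big|\le CL_n\Gamma\big(\eta+(\mathbb E'\Psi_{I'}^2)^{1/2}\big)(u+s(Q)).$$
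Lemma 4.1 with $\mathcal A=(\theta)$ and $\mathcal B=\mathcal B_{\{1,\dots,n\}}$ gives a bound of the same form for $|\langle Q\theta,\tilde\xi\rangle|$. Hence these finitely many quantities are all bounded, simultaneously for all $Q$, by
$$r(Q)=CL_n\Gamma(\eta+\bar\Psi)(u+s(Q)),\qquad\text{where }\ \mathbb E\bar\Psi^2\le C\tau/(\eta^2u).$$

Expanding $\|Qy\|^2=\|Q\theta+Q\tilde\xi\|^2$ and each $\|Q\xi_{I_b}\|^2$, we find
$$\|Q\theta\|^2+\sum_i\|Q(\rho_iz_i-\theta/n)\|^2\le\|Qy\|^2+3r(Q),$$
$$\sum_b\|Q\xi_{I_b}\|^2\le2\sum_i\|Qz_i\|^2+2\|Q\theta\|^2+6r(Q).$$
As $\rho_i\ge1/\Gamma$, the first line implies $\sum_i\|Qz_i\|^2\le2\Gamma^2(\|Qy\|^2+3r(Q))$. Thus, for a numerical $C_0\ge1$,
$$s(Q)\le C_0\Gamma^2\|Qy\|^2+C_0L_n\Gamma^3(\eta+\bar\Psi)(u+s(Q)).$$

Choose $\eta=x^{-1/160}/(16C_0L_n)$ and let $\mathcal N=\{\Gamma>x^{1/480}\}\cup\{\bar\Psi>\eta\}$. By Lemma 3.1 and Markov's inequality,
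$$\mathbb P(\mathcal N)\le \frac Cx+\frac{C\tau}{\eta^4u}\le Cx^{-39/40}.$$
Outside $\mathcal N$, the last term in the bound for $s(Q)$ is at most $u/4$ when $s(Q)\le u$. So, outside $\mathcal N$,
$$\|Qy\|^2\ge\frac u{4C_0\Gamma^2}\quad\text{whenever }u/2<s(Q)\le u.\tag{14}$$

*Step 3: summation over scales.* By (13) and (14), every $Q$ with $u/2<s(Q)\le u$ satisfies
$$\big(e(Q)-\|Qy\|^2/16\big)_+\le u\,\Gamma\Xi\,\big(\mathbf 1_{\mathcal N}+\mathbf 1\{64C_0\Gamma^3\Xi>1\}\big).$$
Hölder's inequality and Lemma 3.1 give
$$\mathbb E(\Gamma\Xi\mathbf 1_{\mathcal N})\le|\Gamma|_{30}\,|\Xi|_6\,\mathbb P(\mathcal N)^{4/5}\le Cx^{-1/4-39/50}=Cx^{-103/100},$$
$$\mathbb E\big(\Gamma\Xi\,\mathbf 1\{64C_0\Gamma^3\Xi>1\}\big)\le C\,\mathbb E(\Gamma^{13}\Xi^5)\le Cx^{-5/4}.$$
The expected maximum over these $Q$ is therefore at most $C\tau L_n^4x^{-3/100}$. This is summable over $x=2,4,8,\dots$. The remaining projections have $s(Q)\le\tau L_n^4$, and they contribute at most $C\tau L_n^4$ by (13) with $x=1$. □

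**End of the proof.** Antisymmetry of $\gamma_n$ and the identity
$$\frac12\sum_{m,k}\pi_m\pi_k\|\breve f_m-\breve f_k\|^2=\sum_m\pi_m\|\breve f_m-\breve f_\pi\|^2$$
show that $\sum_k\pi_kF(\pi,k)=0$ for every $\pi$. The function $\sum_k\pi'_kF(\pi,k)$ is continuous, convex in $\pi$ and linear in $\pi'$. The minimax theorem gives
$$\max_kF(\tilde\pi,k)=\max_{\pi'}\min_\pi\sum_k\pi'_kF(\pi,k)\le0.$$

Write $\ell_m=\|\breve f_m-f\|^2$ and $\tilde\ell=\|\breve f_{\tilde\pi}-f\|^2$. Since $\tilde\ell=\sum_m\tilde\pi_m(\ell_m-\|\breve f_m-\breve f_{\tilde\pi}\|^2)$, the inequality $F(\tilde\pi,k)\le0$ yields
$$\tilde\ell-\ell_k\le\sum_m\tilde\pi_m\Big[\ell_m-\ell_k-\gamma_n(m,k)-\frac12\|\breve f_m-\breve f_k\|^2\Big].$$

Let $Q$ be the projection $\pm(P_m-P_k)$, and suppose $\nu>0$. Then $\|\breve f_m-\breve f_k\|=\|Qy\|/\nu$, and
$$\nu^2|\ell_m-\ell_k-\gamma_n(m,k)|\le2e(Q)+2|\nu-1|\,|\langle Qy,\theta\rangle|\le2e(Q)+\tfrac14\|Qy\|^2+4B(\nu-1)^2.$$
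On the event $\mathcal E=\{\nu\ge p_0/2\}$ we obtain
$$\tilde\ell-\ell_k+\frac18\sum_m\tilde\pi_m\|\breve f_m-\breve f_k\|^2\le\Omega_k,\tag{15}$$
where
$$\Omega_k=\frac4{p_0^2}\Big[2\max_Q\big(e(Q)-\|Qy\|^2/16\big)_++4B(\nu-1)^2\Big].$$
For fixed $k$, the projections $Q$ form two chains, one for $m\ge k$ and one for $m\le k$. Lemma 4.2 and (9) give $\mathbb E\Omega_k\le CB(L_n^4+J)/(p_0^2n)$.

Since $\|f\|^2\le B\le n$, we have $\|\tilde f-f\|^2\le\min(\tilde\ell,4n)$. It remains to bound $\mathbb P(\mathcal E^c)$. The variable $\nu$ is at least the average of the i.i.d. nonnegative variables $\mu\delta_i/w(Y_i)$, which have mean $p_0$ and second moment at most $J$. Chernoff's method, with $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives $\mathbb P(\mathcal E^c)\le\exp(-np_0^2/(8J))$. □

### 4.4. Proof of Corollary 3.1

We may assume $n\ge B$. We have $\ell_m=\|f-f_m\|^2+\|\breve f_m-f_m\|^2$, and on $\mathcal E$,
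$$\|\breve f_m-f_m\|\le\frac2{p_0}\big(\|P_m\tilde\xi\|+\sqrt B\,|\nu-1|\big).$$
Lemma 3.2, applied to each $\varphi_\lambda$, gives $\mathbb E\|P_m\tilde\xi\|^2\le CBD_m/n$. The result follows from (9), (15) and the bound on $\mathbb P(\mathcal E^c)$. □

### 4.5. Proof of Theorem 3.2

Constants may now depend on the quantities listed in the theorem and on a number $\varepsilon\in(0,1/2]$. As before, we may assume $n\ge B$ and work on $\mathcal E$. The letter $\Omega$ denotes nonnegative variables with $\mathbb E\Omega\le C/n$, which may change from line to line.

We now have $\|z_i\|^2\le C/n$, and all moments of $\Delta$ are bounded. Put
$$V(Q)=\sum_i\mathbb E\|Qz_i\|^2\le C,\qquad v(Q)=V(Q)+1/n.$$

*Step 1: one projection.* By (7) and (10), $\mathbb E\|Q\mathcal B_I\|^4\le Cv(Q)^2$ for every $I$ and $Q$. A projection of rank one has $V(Q)\le B/n$, so
$$\Big|\sum_{v'\in\mathcal B_I}\langle t,v'\rangle^2\Big|_2\le C\|t\|^2/n\qquad(t\in\mathcal S_n).$$
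Conditioning on $\mathcal B_{I^c}$ and using Minkowski's inequality, we get $\mathbb E[\mathcal B_{I^c},\mathcal B_I]_Q^4\le Cv(Q)^2/n^2$. By the random partition identity, (12) and Hölder's inequality, the off-diagonal part of $\|Q\tilde\xi\|^2$ has $|\cdot|_3$-norm at most $C\sqrt{v(Q)/n}$.

The diagonal part is $\sum_i\|Q(z_i+r_i)\|^2$, where $r_i=(\rho_i-1)z_i-\theta/n$ and $\sum_i\|r_i\|^2\le C\Delta/n$. It differs from $\Sigma=\sum_i\|Qz_i\|^2$ by at most $C\sqrt{\Sigma\Delta/n}+C\Delta/n$. By (7), $|\Sigma-V(Q)|_4\le C\sqrt{v(Q)/n}$. Altogether,
$$\big|\,\|Q\tilde\xi\|^2-V(Q)\big|_3\le C\sqrt{v(Q)/n}.$$
Since $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$, it follows that
$$\mathbb E\Big(\big|\,\|Q\tilde\xi\|^2-V(Q)\big|-\varepsilon v(Q)\Big)_+\le\frac Cn\,(nv(Q))^{-1/2}.\tag{16}$$

*Step 2: a chain.* Group the members of a chain according to the integer $l\ge0$ for which $(1+\varepsilon)^l\le nv(Q)<(1+\varepsilon)^{l+1}$. The bounds (16) for the smallest and largest members of all groups have sum at most $C/n$. Both $\|Q\tilde\xi\|^2$ and $V(Q)$ increase along the chain. Hence $\big|\,\|Q\tilde\xi\|^2-V(Q)\big|\le3\varepsilon v(Q)+\Omega$ for all its members.

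Let $\chi=y/\nu-\theta=\tilde\xi+(1/\nu-1)(\theta+\tilde\xi)$, so that $\breve f_m-f_m=P_m\chi$. On $\mathcal E$, since $\|Q\tilde\xi\|^2\le C+\Omega$,
$$\|Q\chi-Q\tilde\xi\|^2\le C\min\{1,(\nu-1)^2\}(C+\Omega)\le C(\nu-1)^2+C\Omega.$$
By (9), the right side has expectation at most $C/n$. After rescaling $\varepsilon$, we conclude that on $\mathcal E$,
$$\big|\,\|Q\chi\|^2-V(Q)\big|\le\varepsilon V(Q)+\Omega\quad\text{for all $Q$ in the chain.}\tag{17}$$
As $V(P_m)\le n^{-1}\sum_{\lambda\in\Lambda_m}\int\varphi_\lambda^2\sigma^2$, inequalities (15) and (17) prove (6).

*Step 3: the best model for the sample.* Take $\varepsilon=1/96$. Let $k_0$ minimize $\bar\ell_m=\|f-f_m\|^2+V(P_m)$. Put
$$d_m=\bar\ell_m-\bar\ell_{k_0}\ge0,\qquad V_m=|V(P_m)-V(P_{k_0})|,$$
and let $k_1$ minimize $d_m-\varepsilon V_m$. Both indices are deterministic. By (17) for the two chains issuing from $k_0$,
$$|\ell_m-\ell_{k_0}-d_m|\le\varepsilon V_m+\Omega\quad\text{for all }m.\tag{18}$$
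In particular,
$$\min_m\ell_m\ge\ell_{k_0}+d_{k_1}-\varepsilon V_{k_1}-\Omega.\tag{19}$$

Let $Q$ be the projection $\pm(P_{k_1}-P_{k_0})$, and let $Q'$ be the projection on the span of $Q\theta$. Then $V(Q')\le B/n$, and (17) gives
$$\|\breve f_{k_1}-\breve f_{k_0}\|^2=\|Q\theta+Q\chi\|^2\ge\|Q\chi\|^2-\|Q'\chi\|^2\ge V_{k_1}/2-\Omega.$$
Average (15) over $k\in\{k_0,k_1\}$, and use $\|\breve f_m-\breve f_{k_0}\|^2+\|\breve f_m-\breve f_{k_1}\|^2\ge\frac12\|\breve f_{k_1}-\breve f_{k_0}\|^2$. With (18), this gives
$$\tilde\ell\le\frac{\ell_{k_0}+\ell_{k_1}}2-\frac{V_{k_1}}{64}+\Omega\le\ell_{k_0}+\frac{d_{k_1}}2+\Big(\frac\varepsilon2-\frac1{64}\Big)V_{k_1}+\Omega.$$
Here $\varepsilon/2-1/64=-\varepsilon$ and $d_{k_1}\ge0$. Comparing with (19), we get $\tilde\ell\le\min_m\ell_m+\Omega$ on $\mathcal E$, which proves (5). □

### 4.6. Proof of Proposition 3.1

We use a two-point argument. Let $\varphi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$. Consider the densities $g_0=1$ and $g_1=1+\varepsilon\varphi$ on $A$, with $0<\varepsilon\le1/2$, and let $\mathbb P_0,\mathbb P_1$ be the corresponding laws.

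Under $g_0$, the one-bin estimator is exact unless all observations are censored. Its risk is thus at most $(1-c_G)^n$.

Under $g_1$ and on $\{\nu>0\}$, the two-bin estimator is $1+\breve a\varphi$ with $|\breve a|\le1$, and $|\breve a-\varepsilon|\le|\nu-1|+|\nu\breve a-\varepsilon|$. On $\{\nu=0\}$ its loss is at most $2(\nu-1)^2$. By Lemma 3.2 with $g=1$ and $g=\varphi$, its risk is at most $C_1/n$, where $C_1$ does not depend on $\varepsilon$. Take $\varepsilon^2=16C_1/n$.

The likelihood ratio of one variable $X_w$ is $(1+\varepsilon\varphi)/(1+\varepsilon\mathbb E_0\varphi(X_w))$. Its second moment under $\mathbb P_0$ is at most $1+4\varepsilon^2$. By Cauchy–Schwarz, $\mathbb P_1(\mathcal D)^2\le e^{64C_1}\mathbb P_0(\mathcal D)$ for every event $\mathcal D$ determined by the data.

Take $\mathcal D=\{\|f^*-g_1\|<\varepsilon/2\}$. If $\mathbb P_1(\mathcal D)\le1/2$, the risk of $f^*$ at $g_1$ is at least $\varepsilon^2/8=2C_1/n$. Otherwise its risk at $g_0$ is at least $\mathbb P_0(\mathcal D)\varepsilon^2/4\ge C_1e^{-64C_1}/n$. In both cases the excess risk is at least $c/n$ for $n$ large enough. □

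## References

Akritas, M.G. (2000). The central limit theorem under censoring. *Bernoulli* **6**, 1109–1120.

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17** (208), 1–50.

Bellec, P.C. (2017). Optimal exponential bounds for aggregation of density estimators. *Bernoulli* **23**, 219–248.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30–59.

Bellec, P.C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th Int. Conf. Mach. Learn.* arXiv:1905.12517.

Brunel, E., Comte, F. and Guilloux, A. (2008). Adaptive nonparametric strategies for censored lifetimes with unknown sampling bias. *Scand. J. Statist.* **35**, 557–576.

Brunel, E., Comte, F. and Guilloux, A. (2009). Nonparametric density estimation in presence of bias and censoring. *TEST* **18**, 166–194. (Statement numbers refer to the preprint.)

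Chesneau, C. (2010). Wavelet block thresholding for density estimation in the presence of bias. *J. Korean Statist. Soc.* **39**, 43–53.

Comte, F. and Rebafka, T. (2016). Nonparametric weighted estimators for biased data. *J. Statist. Plann. Inference* **174**, 104–128.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**, 1878–1905.

Efromovich, S. (2001). Density estimation under random censorship and order restrictions: from asymptotic to small samples. *J. Amer. Statist. Assoc.* **96**, 667–684.

Efromovich, S. (2004). Density estimation for biased data. *Ann. Statist.* **32**, 1137–1161.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36**, 1127–1155.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **4**, 831–853.

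Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22**, 835–866.

Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* **48**, 906–931.

Lerasle, M. (2012). Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 884–908.

Lerasle, M. and Oliveira, R.I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Lo, S.H., Mack, Y.P. and Wang, J.L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probab. Theory Related Fields* **80**, 461–473.

Marinelli, C. and Röckner, M. (2016). On the maximal inequalities of Burkholder, Davis and Gundy. *Expo. Math.* **34**, 1–26.

Mendelson, S. (2019). An unrestricted learning procedure. *J. ACM* **66** (6), Article 42.

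Rigollet, P. and Tsybakov, A.B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
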